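# AN ELEMENTARY ANALYSIS OF EXPONENTIAL SMOOTHING FOR THE CONDITION NUMBER OF A GRAM MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x)$ be the condition number of $V(x)^TV(x)$, where $V$ is continuously differentiable and has full column rank on a compact convex set. Chen, Womersley and Ye proved that the exponential smoothing of $f$ is gradient consistent, and that the smoothing projected gradient method accumulates only at Clarke stationary points. We give a short, self-contained proof. Its main step is that every limit of smoothed gradients is the gradient of a smooth quotient which touches $f$ from below. This replaces both the theory of eigenvalue functions and the calculus of generalized gradients. The method is well defined whenever its smoothing functions are, in particular when the initial smoothing parameter is small. The smoothed gradients are Lipschitz continuous if, in addition, the derivative of the Gram matrix is. An example shows that neither qualification can be omitted.

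**Key words:** Condition number, Gram matrix, exponential smoothing, gradient consistency, Clarke stationary point.

## 1. Introduction

Let $S_n$ be the space of real symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $S_n^+$ be its positive semidefinite cone. The eigenvalues of $A\in S_n$ are written $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. A positive definite $A$ has condition number $\kappa(A)=\lambda_1(A)/\lambda_n(A)$. We take $n\ge2$, since $\kappa\equiv1$ when $n=1$.

Let $\mathcal X\subset R^m$ be nonempty, compact and convex. Throughout, $V(x)\in R^{\ell\times n}$ is continuously differentiable on an open set containing $\mathcal X$ and has rank $n$ at each point of $\mathcal X$. With $A(x)=V(x)^TV(x)$, the problem is

$$
\begin{aligned}&\text{minimize}&& f(x)=\kappa(A(x))\\ &\text{subject to}&& x\in\mathcal X.\end{aligned}\tag{1.1}
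$$

Maréchal and Ye [11] treated the minimization of $\kappa$ over a convex set of matrices. Chen, Womersley and Ye [5] studied (1.1) in order to choose nodes and weights for least squares approximation. They replaced $f$ by

$$
\tilde f(x,\mu)=-\frac{\ln\sum_{i=1}^n e^{\lambda_i(A(x))/\mu}}{\ln\sum_{i=1}^n e^{-\lambda_i(A(x))/\mu}},\qquad \mu>0.\tag{1.2}
$$

Their main result [5, Theorem 3.5] concerns the smoothness of $\tilde f$, its distance from $f$, and its *gradient consistency*: all limits of $\nabla_x\tilde f(x,\mu)$ as $x\to\bar x$ and $\mu\downarrow0$ lie in the Clarke generalized gradient $\partial f(\bar x)$. From it they deduce global convergence [5, Theorem 3.6] of the smoothing projected gradient (SPG) method of Zhang and Chen [15].

The proof in [5] first treats $\max_i y_i/\min_i y_i$ by Clarke's maximum and quotient rules [6] and a case analysis. It then passes to matrices through Lewis's theory of eigenvalue functions [9], of which a shorter account is now available [7]. Gradient consistency has since been studied in general settings [1, 2, 4]. In particular, Burke and Hoheisel [1] obtain it for convex and convex composite functions from epi-convergence and Attouch's theorem. One can apply such results to $\lambda_1$ and $-\lambda_n$ separately. Recombining the limits by Clarke's quotient rule then requires its equality case, and hence regularity, because the general rule gives the opposite inclusion to the one wanted.

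The proof below computes no generalized gradient and uses neither regularity nor convexity of the smoothed eigenvalues. The gradient of (1.2) is expressed through two positive semidefinite matrices of trace one. If $P$ and $Q$ are their limits, the limiting gradient is the gradient at $\bar x$ of

$$
x\mapsto\langle P,A(x)\rangle/\langle Q,A(x)\rangle .
$$

This function lies below $f$ and equals $f$ at $\bar x$. Its gradient therefore belongs to $\partial f(\bar x)$, directly from the definition.

The ingredients are known, and our contribution is to combine them on the quotient as a whole. The trace exponential and its power series were used for the largest eigenvalue by Nesterov [12]. Limits of exponential weights appear in the analysis of maximum functions by Lin, Xu and Ye [10] and by Le [8]. Obtaining subgradients from smooth minorants is classical [14, Proposition 8.5], and a related description by quotients is used for generalized eigenvalues in [13]. Our treatment of the algorithm condenses arguments of Calamai and Moré [3] and of [15]. No result from these works is assumed.

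Two assertions of [5, Theorem 3.5] are false as printed, and we prove them in corrected form. First, the smoothness assertions are made for every $\mu>0$, although (1.2) can have a pole when $\mu$ is large. Second, Lipschitz continuity of $\nabla_x\tilde f$ can fail when $V$ is only continuously differentiable. The error bound, gradient consistency and stationarity of accumulation points need no added hypothesis.

In section 2, we produce elements of $\partial f$ from smooth quotients.

In section 3, we prove the two theorems of [5], which appear here as Theorems 3.2 and 3.4.

In section 4, one example justifies both corrections.

We write $A_j(x)=\partial A(x)/\partial x_j$, and use $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto $\mathcal X$. We fix an open set $\mathcal O\supset\mathcal X$ on which $A(x)$ is continuously differentiable and positive definite, and constants with

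$$
0<\underline\lambda\le\lambda_n(A(x))\le\lambda_1(A(x))\le\bar\lambda,\qquad\forall x\in\mathcal X.
$$

## 2. Generalized gradient of $\kappa(A(x))$

The extreme eigenvalues of $A$ are the extreme values of $w^TAw$ over unit vectors $w$. They are thus Lipschitz continuous in $A$, and $f$ is locally Lipschitz continuous on $\mathcal O$.

**DEFINITION 2.1.** ([6]) *The Clarke generalized gradient $\partial f(\bar x)$ consists of the vectors $g\in R^m$ such that*

$$
\langle g,w\rangle\le\limsup_{x\to\bar x,\ t\downarrow0}\frac{f(x+tw)-f(x)}{t},\qquad\forall w\in R^m.
$$

*A point $\bar x\in\mathcal X$ is Clarke stationary for (1.1) if some $g\in\partial f(\bar x)$ satisfies $\langle g,z-\bar x\rangle\ge0$ for all $z\in\mathcal X$.*

Consider the compact set $\mathcal P=\{P\in S_n^+:\operatorname{tr}P=1\}$. In an orthonormal eigenbasis of $A\in S_n$, the diagonal entries of $P\in\mathcal P$ are nonnegative and sum to one. Hence

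$$
\lambda_n(A)\le\langle P,A\rangle\le\lambda_1(A),\qquad\forall P\in\mathcal P.\tag{2.1}
$$

**PROPOSITION 2.2.** *Let $\bar x\in\mathcal X$, and let $P,Q\in\mathcal P$ satisfy $\langle P,A(\bar x)\rangle=\lambda_1(A(\bar x))$ and $\langle Q,A(\bar x)\rangle=\lambda_n(A(\bar x))$. Then $\partial f(\bar x)$ contains the vector $g$ with components*

$$
g_j=\frac{\langle P-f(\bar x)Q,\ A_j(\bar x)\rangle}{\lambda_n(A(\bar x))},\qquad j=1,\dots,m.\tag{2.2}
$$

*Proof.* Put $r(x)=\langle P,A(x)\rangle/\langle Q,A(x)\rangle$. By (2.1), $r$ is defined on $\mathcal O$ and $r\le f$ there. Moreover $r(\bar x)=f(\bar x)$ and $\nabla r(\bar x)=g$. So for every $w$,

$$
\langle g,w\rangle=\lim_{t\downarrow0}\frac{r(\bar x+tw)-r(\bar x)}t\le\limsup_{t\downarrow0}\frac{f(\bar x+tw)-f(\bar x)}t .\qquad\square
$$

## 3. Smoothing approximation

A parameter of either sign lets us handle the numerator and denominator of (1.2) together. For $t\neq0$ and $x\in\mathcal O$, set

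$$
s_t(x)=t\ln\operatorname{tr}e^{A(x)/t},\qquad P_t(x)=\frac{e^{A(x)/t}}{\operatorname{tr}e^{A(x)/t}}\in\mathcal P.
$$

Then $\tilde f(x,\mu)=s_\mu(x)/s_{-\mu}(x)$. We omit the argument $x$ when it is clear.

**PROPOSITION 3.1.** *For $t\ne0$, the functions $s_t$ and $P_t$ are continuously differentiable on $\mathcal O$, and $\partial s_t/\partial x_j=\langle P_t,A_j\rangle$. For $\mu>0$,*

$$
\begin{gathered}
s_\mu-\mu\ln n\le\langle P_\mu,A\rangle\le\lambda_1(A)\le s_\mu,\\
s_{-\mu}\le\lambda_n(A)\le\langle P_{-\mu},A\rangle\le s_{-\mu}+\mu\ln n.
\end{gathered}\tag{3.1}
$$

*Proof.* The entries of $e^B$ are everywhere convergent power series in the entries of $B$, so they are smooth and can be differentiated termwise. Since the trace is cyclic, the derivative of $\operatorname{tr}B^q$ in the direction $H$ is $q\operatorname{tr}(B^{q-1}H)$. That of $\operatorname{tr}e^B$ is therefore $\operatorname{tr}(e^BH)$, and the first assertion follows by the chain rule.

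In an eigenbasis of $A$, the matrix $P_t$ is diagonal with positive entries $p_i=e^{(\lambda_i(A)-s_t)/t}$, which sum to one. Thus

$$
\frac{s_t-\lambda_i(A)}t=\ln\frac1{p_i}\ge0,\qquad
\frac{s_t-\langle P_t,A\rangle}t=\sum_{i=1}^np_i\ln\frac1{p_i}\le\ln n,
$$

where the last step is concavity of the logarithm. Taking $t=\pm\mu$ and using (2.1) gives (3.1). $\square$

Call $\mu>0$ *admissible* if (1.2) is defined on all of $\mathcal X$, that is, if $s_{-\mu}$ has no zero there. By (3.1), $s_{-\mu}\ge\underline\lambda-\mu\ln n$ on $\mathcal X$, so every $\mu<\underline\lambda/\ln n$ is admissible.

**THEOREM 3.2.** *The functions $f$ and $\tilde f$ in (1.1) and (1.2) have the following properties.*

*(i) For each $\mu>0$, the function $\tilde f(\cdot,\mu)$ is continuously differentiable on the open subset of $\mathcal O$ where it is defined, and*

$$
\frac{\partial\tilde f(x,\mu)}{\partial x_j}=\langle W_\mu(x),A_j(x)\rangle,\qquad
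W_\mu(x)=\frac{P_\mu(x)-\tilde f(x,\mu)P_{-\mu}(x)}{s_{-\mu}(x)}.\tag{3.2}
$$

*(ii) For $x\in\mathcal X$ and $0<\mu\le\underline\lambda/(2\ln n)$,*

$$
0\le\tilde f(x,\mu)-f(x)\le c\mu,\qquad c=4\bar\lambda\,\underline\lambda^{-2}\ln n.\tag{3.3}
$$

*Also, $\tilde f(x,\mu)\to f(\bar x)$ as $x\to\bar x\in\mathcal X$ and $\mu\downarrow0$.*

*(iii) If $x^k\to\bar x\in\mathcal X$ and $\mu_k\downarrow0$, then the gradients $\nabla_x\tilde f(x^k,\mu_k)$, which exist for large $k$, are bounded. The accumulation points of all such sequences form a nonempty bounded subset of $\partial f(\bar x)$.*

*(iv) If $\mu$ is admissible and $A_1,\dots,A_m$ are Lipschitz continuous on $\mathcal X$, then $\nabla_x\tilde f(\cdot,\mu)$ is Lipschitz continuous on $\mathcal X$.*

*Proof.* (i) Differentiate $s_\mu/s_{-\mu}$ using Proposition 3.1.

(ii) Since $\lambda_1(A)=f\lambda_n(A)$,

$$
\tilde f-f=\frac{(s_\mu-\lambda_1(A))+f\,(\lambda_n(A)-s_{-\mu})}{s_{-\mu}}.
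$$

By (3.1), both differences in the numerator lie in $[0,\mu\ln n]$, and the denominator is at least $\underline\lambda/2$. As $1+f\le2\bar\lambda/\underline\lambda$, we obtain (3.3). The limit holds because (3.1) gives

$$
s_\mu(x)\to\lambda_1(A(\bar x)),\qquad s_{-\mu}(x)\to\lambda_n(A(\bar x))>0\qquad(x\to\bar x,\ \mu\downarrow0).\tag{3.4}
$$

(iii) By (3.2), (3.4) and compactness of $\mathcal P$, the gradients are bounded, and so they have accumulation points. Let $g$ be one. Pass to a subsequence along which the gradients tend to $g$, while $P_{\mu_k}(x^k)\to P\in\mathcal P$ and $P_{-\mu_k}(x^k)\to Q\in\mathcal P$. In the limit, (3.1) gives

$$
\langle P,A(\bar x)\rangle=\lambda_1(A(\bar x)),\qquad\langle Q,A(\bar x)\rangle=\lambda_n(A(\bar x)),
$$

and (3.2) becomes (2.2). Hence $g\in\partial f(\bar x)$ by Proposition 2.2. The vectors (2.2) form a bounded set because $\mathcal P$ is bounded.

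(iv) The function $W_\mu$ is continuously differentiable near the compact convex set $\mathcal X$, hence Lipschitz continuous on it. So (3.2) is an inner product of two bounded Lipschitz continuous functions. $\square$

**Remark 3.1** If $u_1,\dots,u_n$ are orthonormal eigenvectors of $A$, then $\langle P_t,A_j\rangle=\sum_ip_i\,u_i^TA_ju_i$. This turns (3.2) into the eigenvector form used in [5]. The constant in (3.3) is half of the one obtained there.

We now state the SPG method [15] and prove its convergence without using part (iv).

**SPG method.** Fix $\hat\gamma>0$, $0<\gamma_1\le\gamma_3$, $0<\sigma_1\le\sigma_2<1$ and $\gamma_2,\sigma\in(0,1)$. Choose $x^0\in\mathcal X$ and $\mu_0>0$. Stage $k=0,1,\dots$ starts from $y=x^k$ and uses

$$
h=\tilde f(\cdot,\mu_k),\qquad d_\alpha=\Pi(y-\alpha\nabla h(y))-y.
$$

1. Choose $\alpha\in(0,\gamma_3]$ such that
$$
h(y+d_\alpha)\le h(y)+\sigma_1\langle\nabla h(y),d_\alpha\rangle,\tag{3.5}
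$$
and such that either $\alpha\ge\gamma_1$, or some $\beta\in(0,\alpha/\gamma_2]$ satisfies
$$
h(y+d_\beta)>h(y)+\sigma_2\langle\nabla h(y),d_\beta\rangle.\tag{3.6}
$$
2. If $\|d_\alpha\|/\alpha<\hat\gamma\mu_k$, end the stage with $x^{k+1}=y+d_\alpha$ and any $\mu_{k+1}\in(0,\sigma\mu_k]$. Otherwise replace $y$ by $y+d_\alpha$ and return to step 1.

If $x^k$ is already stationary for $h$, then $d_\alpha=0$ and the stage returns $x^{k+1}=x^k$. All we need about the projection is its characterizing inequality

$$
\langle\nabla h(y)+d_\alpha/\alpha,\ z-y-d_\alpha\rangle\ge0,\qquad\forall z\in\mathcal X,\tag{3.7}
$$

which for $z=y$ reads

$$
-\langle\nabla h(y),d_\alpha\rangle\ge\|d_\alpha\|^2/\alpha.\tag{3.8}
$$

**PROPOSITION 3.3.** *If $\mu_k$ is admissible, then step 1 can always be carried out in stage $k$, and this stage ends after finitely many steps.*

*Proof.* Let $M=\max_{\mathcal X}\|\nabla h\|$, and let $\omega$ be the modulus of continuity of $\nabla h$ on $\mathcal X$. It is nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$. By (3.8), $\|d_\beta\|\le M\beta$. If $\beta$ satisfies (3.6), then (3.8) and the mean value theorem give

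$$
(1-\sigma_2)\|d_\beta\|^2/\beta<h(y+d_\beta)-h(y)-\langle\nabla h(y),d_\beta\rangle\le\omega(M\beta)\|d_\beta\|.
$$

Adding (3.7) for $\alpha$ at $z=y+d_\beta$ to (3.7) for $\beta$ at $z=y+d_\alpha$ gives $\|d_\alpha\|^2/\alpha\le(1/\alpha+1/\beta)\|d_\alpha\|\|d_\beta\|$. Therefore (3.6) implies

$$
\frac{\|d_\alpha\|}\alpha\le\Big(1+\frac\beta\alpha\Big)\frac{\omega(M\beta)}{1-\sigma_2},\qquad\forall\alpha>0.\tag{3.9}
$$

Try the step sizes $\gamma_1,\gamma_1\gamma_2,\gamma_1\gamma_2^2,\dots$ in turn. A value that violates (3.5) satisfies (3.6), so the first value satisfying (3.5) is acceptable in step 1. If there were none, letting $\beta\to0$ in (3.9) would give $d_{\gamma_1}=0$, and $\gamma_1$ would satisfy (3.5) after all.

Suppose that the stage never ends, and put $\varepsilon=\hat\gamma\mu_k$. Each step has $\|d_\alpha\|/\alpha\ge\varepsilon$, so by (3.5) and (3.8) it lowers $h$ by at least $\sigma_1\varepsilon^2\alpha$. As $h$ is bounded on $\mathcal X$, the step sizes tend to zero. Eventually, then, (3.6) holds with some $\beta\le\alpha/\gamma_2$. Now (3.9) gives $\|d_\alpha\|/\alpha\to0$, a contradiction. $\square$

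**THEOREM 3.4.** *Let $x^0\in\mathcal X$ be arbitrary. Every infinite sequence $\{x^k\}$ produced by the SPG method stays in $\mathcal X$, and all its accumulation points are Clarke stationary for (1.1). The method produces such a sequence whenever all $\mu_k$ are admissible, in particular whenever $\mu_0<\underline\lambda/\ln n$.*

*Proof.* The last assertion follows from Proposition 3.3, and the iterates lie in $\mathcal X$ by construction. Let $y^k$ be the point from which the last step of stage $k$ is taken, and let $g^k=\nabla_x\tilde f(y^k,\mu_k)$. The test in step 2 and (3.7) give

$$
\|x^{k+1}-y^k\|\le\gamma_3\hat\gamma\mu_k,\qquad
\langle g^k,z-x^{k+1}\rangle\ge-\hat\gamma\mu_k\|z-x^{k+1}\|,\quad\forall z\in\mathcal X.
$$

Let $x^{k+1}\to\bar x$ along a subsequence. Since $\mu_k\downarrow0$, also $y^k\to\bar x$. By Theorem 3.2(iii), a further subsequence has $g^k\to g\in\partial f(\bar x)$. In the limit, $\langle g,z-\bar x\rangle\ge0$ for all $z\in\mathcal X$. $\square$

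**Remark 3.2** Theorem 3.4 remains true if the bound $\alpha\le\gamma_3$ is dropped from either or both alternatives in step 1. Proposition 3.3 is unaffected, and stationarity follows from a slightly longer argument.

Put $\Delta=-\langle\nabla h(y),d_\alpha\rangle\ge0$ for each step. For large $k$, (3.5) and (3.3) bound the sum of $\sigma_1\Delta$ over stage $k$ by $f(x^k)-f(x^{k+1})+c\mu_k$. So the sum of $\Delta$ over all steps is finite.

Suppose an accumulation point $\bar x$ is not stationary. By Theorem 3.2(iii), there is $\delta>0$ such that $\max_{z\in\mathcal X}\langle\nabla_x\tilde f(y,\mu),y-z\rangle\ge2\delta$ whenever $\|y-\bar x\|\le\delta$ and $\mu\le\delta$. By (3.7), this maximum is at most $\Delta+D\|d_\alpha\|/\alpha$, where $D>0$ bounds the diameter of $\mathcal X$. In late stages, every step from this ball thus has $\|d_\alpha\|/\alpha\ge\delta/D$. It fails the test in step 2, and by (3.8) its length is at most $D\Delta/\delta$. A sufficiently late stage starting within $\delta/2$ of $\bar x$ could then neither leave the ball nor end, a contradiction.

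## 4. An example

The following example satisfies all assumptions of [5]. It shows why parts (i) and (iv) of Theorem 3.2 are worded differently from [5, Theorem 3.5].

**EXAMPLE 4.1.** Let $\ell=n=2$, $m=1$, $\mathcal X=[-1,1]$ and

$$
V(x)=\begin{pmatrix}\sqrt{2+|x|^{3/2}}&0\\0&1\end{pmatrix},\qquad
A(x)=\begin{pmatrix}2+|x|^{3/2}&0\\0&1\end{pmatrix}.
$$

The matrix $V$ is continuously differentiable and has rank two everywhere.

First choose $\mu$ with $e^{-1/\mu}=(\sqrt5-1)/2$. Then $e^{-2/\mu}+e^{-1/\mu}=1$, so $s_{-\mu}(0)=0$, while $s_\mu(0)\ge2$. Hence $\tilde f(\cdot,\mu)$ is undefined at $0$ and unbounded near it.

Next let $\mu<1/\ln2$, which is admissible. By (3.2),

$$
\frac{\partial\tilde f(x,\mu)}{\partial x}=\tfrac32\,w_\mu(x)\operatorname{sign}(x)|x|^{1/2},
$$

where $w_\mu$, the upper left entry of $W_\mu$, is continuous. With $q=1/(1+e^{1/\mu})$, (3.4) gives

$$
w_\mu(0)=\frac{1-q-\tilde f(0,\mu)\,q}{s_{-\mu}(0)}\to1\qquad\text{as }\mu\downarrow0.
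$$

So for all sufficiently small $\mu$, the derivative of $\tilde f(\cdot,\mu)$ is not Lipschitz continuous near $0$. Theorem 3.4 applies nevertheless.

For the Vandermonde-like matrices and spherical harmonics considered in [5], the entries of $V$ are infinitely differentiable. In those applications, Theorem 3.2(iv) holds for every admissible $\mu$.
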